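# On Learning Read-Twice Disjunctions of Symmetric and Threshold Functions With Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study disjunctions of gates in which every variable occurs in at most two gates. Inputs may be negated, the learner asks equivalence and membership queries, and hypotheses are Boolean circuits. We prove a dichotomy for every basis of symmetric functions that is closed under fixing inputs. If no gate over the basis is the negation of a consensus function of two or more literals, then read-twice disjunctions over the basis are polynomial time learnable. Otherwise they are polynomial time learnable if and only if unrestricted disjunctions over the basis are. We also prove that read-twice disjunctions of threshold functions with integer weights of absolute value at most $W$ are learnable in time $n^{O(W)}$. An algorithm polynomial in both $n$ and $W$ would learn all DNF formulas in polynomial time. Our algorithms need no bound on the number or the fan-in of the gates.

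## 1 Introduction

Much of the work on learning with queries restricts how often a variable may be read. Bshouty, Hancock and Hellerstein [BHH] proved that read-once formulas over arbitrary symmetric gates are polynomial time learnable, and that read-twice formulas over these gates are not, under cryptographic assumptions. Aizenstein and Pitt [AP] and Hancock [H] learned read-twice DNF formulas, and Pillaipakkamnatt and Raghavan [PR] did so with read-twice DNF hypotheses. For threshold gates, Hancock, Golea and Marchand [HGM] treated read-once networks. Hegedűs and Indyk [HI] learned disjunctions of two or three threshold functions with zero-one weights.

Homer and Chen [HC] pointed out that the negative result of [BHH] relies on the three-input consensus function, which is 1 when its inputs agree. This suggests that symmetric gates may be tractable when consensus is absent. They also studied *graph-based* counting functions, after Tseitin [T]. Such a function has a gate at each vertex of an unknown graph, a shared variable on each edge, and some private variables at each vertex. It is therefore a read-twice disjunction.

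These two themes lead to one question. With which symmetric gates at the vertices can a graph-based function be learned, and is consensus the real obstacle? We show that the obstacle is the *negation* of consensus, and that two inputs already suffice.

1. If a basis yields no negated consensus gate, its read-twice disjunctions are polynomial time learnable (Theorem A and Corollary A.1). This covers monomials, majorities, all other unweighted thresholds, and the consensus function itself on three or more inputs.
2. For every other basis, the read-twice restriction gives the learner no advantage (Theorem 5.1). For example, read-twice disjunctions of monomials and two-input parities are as hard to learn as general DNF formulas.
3. Read-twice disjunctions of integer-weighted threshold functions are polynomial time learnable for every fixed bound on the weights (Theorem 4.1). With weights up to $n$, they are at least as hard to learn as DNF formulas (Theorem 5.2).

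Both positive results contain the learnability of read-twice DNF formulas, although our hypotheses are more general than those of [PR]. The negative results are reductions and use no cryptographic assumption.

Neither algorithm reconstructs the graph. Each learns by linear algebra which single bits of a negative example can be flipped, and its hypothesis simulates a sequence of such flips. Learning a linear span from counterexamples comes from [HSW] and [HC], and higher-degree versions appear in [C]. Single flips of degree-constrained subgraphs of a known graph were studied by Mühlenthaler [M]. Replacing a variable by many copies is a standard reduction [KLPV]. So is enforcing equality of the copies by constraints [BHH, F]. In Section 5 we enforce equality only within small groups of copies, and hide the groups from the learner.

## 2 Preliminaries

Examples are elements of $\{0,1\}^n$. When convenient, we identify an example with the set of literals it makes true. For a set $S$ of literals true in $z$, $flip(z,S)$ is the example obtained by making them false.

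A *gate* is a Boolean function applied to literals of distinct variables. A disjunction $F$ of gates is *read-twice* if no variable occurs in more than two gates. A *solution* of $F$ is an example $z$ with $F(z)=0$. An example *violates* a gate if that gate has value 1 on it. A literal $u$ true in a solution $z$ is *blocked* at $z$ if $flip(z,\{u\})$ is not a solution.

An *interval gate* has value 0 exactly when
$$a\le \ell(x)\le b ,$$
where $\ell$ is a linear form with coefficients in $\{-1,0,1\}$ and $a<b$ are integers. The strict inequality $a<b$ is essential. A *threshold gate of weight at most $W$* has value 0 exactly when $a\le\ell(x)$, where $a$ is an integer and $\ell$ has integer coefficients of absolute value at most $W$. A *negated consensus gate* has at least two input literals, and has value 0 exactly when they agree.

A *basis* is a set of symmetric functions that is closed under fixing inputs to constants.

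**Lemma 2.1.** *If no gate over a basis is a negated consensus gate, then every nonconstant gate over it is an interval gate.*

**Proof.** Take a nonconstant function in the basis with $k$ inputs. Let $B$ be the set of input sums on which it is 0.

Suppose $i$ and $i+j$ are successive elements of $B$ with $j\ge2$. Fixing $i$ inputs to 1 and $k-i-j$ inputs to 0 gives negated consensus on $j$ inputs. Hence $B$ is an interval $\{a,\dots,b\}$.

Suppose $0<a=b<k$. Fixing $a-1$ inputs to 1 and $k-a-1$ inputs to 0 leaves a function that vanishes exactly when its two inputs differ. Negating one input gives a negated consensus gate.

So $a<b$, or $B=\{0\}$, or $B=\{k\}$. In the last two cases use the bounds $[-1,0]$ and $[k,k+1]$. Finally, a sum of literals is a linear form with coefficients $\pm1$ plus an integer. $\square$

We use Angluin's model [A] with deterministic learners. A membership query returns $F(z)$. An equivalence query presents a circuit $H$, and returns "yes" or an example on which $H$ and $F$ differ. Polynomial time means polynomial in $n$ and the number of gates of $F$. A read-twice disjunction has at most $2n$ nonconstant gates. We describe hypotheses by programs, which can be converted to circuits with polynomial overhead.

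For $x\in\{0,1\}^N$, let $\phi_d(x)$ list the values at $x$ of all multilinear monomials of degree at most $d$, including the constant 1. For $Z\subseteq\{0,1\}^N$, put
$$cl_d(Z)=\{x \mid \phi_d(x)\text{ is in the rational span of }\phi_d(Z)\}.$$
Membership in $cl_d(Z)$ is decided by Gaussian elimination. We use two immediate facts.

* A polynomial of degree at most $d$ that vanishes on $Z$ vanishes on $cl_d(Z)$.
* A point outside $cl_d(Z)$ can be added to $Z$ at most $(N+1)^d$ times in succession.

## 3 Interval Functions via Linear Systems

We first state the main result of this section and two consequences.

**Theorem A.** *The class of read-twice disjunctions of interval gates is polynomial time learnable, using $O(n^3)$ equivalence queries and $O(n^5)$ membership queries.*

**Corollary A.1.** *If no gate over a basis is a negated consensus gate, then read-twice disjunctions over that basis are polynomial time learnable.*

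**Corollary A.2.** *Let $G$ be an unknown loopless multigraph whose edges are numbered $1,\dots,n$, with unknown integer bounds $a_v<b_v$ at each vertex. The family of edge sets having degree between $a_v$ and $b_v$ at every vertex $v$ is polynomial time learnable. The same holds for orientations with such bounds on their in-degrees.*

The proof needs a way to predict blocked literals. We state it generally enough for use in Section 4.

**Lemma 3.1.** *Let $F$ be a read-twice disjunction of interval gates, in which case put $W=1$, or of threshold gates of weight at most $W$. For each literal $u$ there is a polynomial $P_u$ of degree at most $2W$ with the following property. At every solution $z$ containing $u$, the literal $u$ is blocked if and only if $P_u(z)=0$.*

**Proof.** Consider a gate containing the variable of $u$. Making $u$ false changes its form $\ell$ by a fixed integer $\delta$ with $|\delta|\le W$.

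If $\delta<0$, the flip violates the gate exactly when $\ell(z)\in\{a,\dots,a+|\delta|-1\}$. If $\delta>0$, it does so exactly when the gate has an upper bound $b$ and $\ell(z)\in\{b-\delta+1,\dots,b\}$.

Multiply the factors $\ell-c$ over these values $c$ and over the at most two gates. An empty product is 1. $\square$

For each literal $u$, the learner keeps a set $Z_u$ of solutions at which $u$ is known to be blocked. These sets are initially empty. The *predictor* declares $u$ blocked at $z$ exactly when $z\in cl_{2W}(Z_u)$. At a solution, Lemma 3.1 shows that it can err only by missing a blocked literal. A *correction* of that error adds $z$ to $Z_u$. Thus there are at most $2n(n+1)^{2W}$ corrections.

Let $z$ be a solution and $U$ a set of literals true in $z$. The *walk* $(z,U)$ repeatedly flips the first literal of $U$, in a fixed order, that is still true and is not blocked. It stops when there is none. Every point it visits is a solution, and it can be carried out with $O(n^2)$ membership queries. The *walk from $z$ toward $x$* is the walk $(z,z\setminus x)$.

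The *predicted walk* follows the same rule, using the predictor in place of queries. It is defined even when its starting point is not a solution.

To *audit* a walk from a solution, the learner carries it out with membership queries and compares every answer with the predictor. At the first disagreement it makes a correction. If no correction is made, the predicted walk equals the walk.

A walk toward a solution need not arrive there. The next lemma says what happens when it stops early.

**Lemma 3.2.** *Let $F$ be a read-twice disjunction of interval gates with forms $\ell_v$. Let $z$ and $\beta$ be solutions such that every literal of $z\setminus\beta$ is blocked at $z$. Then $\ell_v(z)=\ell_v(\beta)$ for every gate $v$.*

**Proof.** Let $\Delta$ be the set of variables on which $z$ and $\beta$ differ. An *incidence* is a pair $(i,v)$ such that $i\in\Delta$ occurs in gate $v$. Call it *bad* if flipping $i$ alone in $z$ violates $v$. There are at most $2|\Delta|$ incidences, and at least $|\Delta|$ are bad.

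We claim that at most half of the incidences at each gate are bad. If $a_v<\ell_v(z)<b_v$, none is bad. If $\ell_v(z)=b_v$, then, since $a_v<b_v$, the bad incidences are exactly those that increase $\ell_v$. They cannot outnumber those that decrease it, because $\ell_v(\beta)\le b_v$. The case $\ell_v(z)=a_v$ is symmetric.

It follows that exactly half of the incidences at each gate are bad. Hence every gate with an incidence is at one of its bounds, and has equally many increasing and decreasing incidences. Its form takes the same value at $z$ and $\beta$. A gate with no incidence is unchanged as well. $\square$

**Proof of Theorem A.** The algorithm Learn-IG ("interval gates") maintains the predictor and a rational subspace $N$.

**Learn-IG:**

*Stage 0.* Ask an equivalence query for the constant 1. Stop if the answer is "yes". Otherwise let $\alpha$ be the solution received, and set $N=\{0\}$.

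*Stage $r\ge1$.* For an example $x$, let $z(x)$ be the end of the predicted walk from $\alpha$ toward $x$. Ask an equivalence query for the hypothesis
$$H(x)=0\iff x-z(x)\in N ,$$
where the subtraction is of vectors. Stop if the answer is "yes". Given a counterexample $\beta$, audit the walk from $\alpha$ toward $\beta$. If no correction is made, add $\beta-z(\beta)$ to the generators of $N$.

**End of Learn-IG.**

**Claim 3.3.** *Every $\ell_v$ vanishes on $N$ at all times. Each counterexample after Stage 0 causes a correction or increases $\dim N$.*

**Proof of Claim 3.3.** We use induction on the stages. Suppose the audit makes no correction. Then $z=z(\beta)$ is a solution, and every literal of $z\setminus\beta$ is blocked there.

If $H(\beta)=0$, then $\beta-z\in N$, so all forms agree at $\beta$ and $z$. This gives $F(\beta)=0$, which is impossible for a counterexample.

Hence $H(\beta)=1$ and $F(\beta)=0$. The new generator lies outside $N$, and every $\ell_v$ vanishes on it by Lemma 3.2. $\square$

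There are at most $2n(n+1)^2$ corrections and $n$ increases of dimension. Each stage uses $O(n^2)$ membership queries. All linear systems have polynomial size and entries in $\{-1,0,1\}$, so the running time is polynomial. $\square$

**Proof of Corollaries A.1 and A.2.** For the first, apply Lemma 2.1. Gates identically 0 can be dropped, and a gate identically 1 is handled at Stage 0. For the second, the degree or in-degree of a vertex is a sum of literals, and each edge has two ends. $\square$

## 4 Disjunctions of Integer-Weighted Threshold Functions

The counting argument of Lemma 3.2 fails with weights, because one heavy literal can compensate for several light ones. We therefore use a different method.

Fix $W\ge1$. After choosing the signs of its literals, we can write each threshold gate $v$ so that it is violated exactly when its *slack*
$$s_v(x)=w_v(x\cap L_v)-\theta_v$$
is negative. Here $L_v$ is a set of literals of distinct variables, each with a weight in $\{1,\dots,W\}$, and $w_v$ denotes total weight. We discard gates that are identically 0, so $\theta_v\ge1$. The same formula defines $s_v$ on arbitrary sets of literals, which we regard as points of $\{0,1\}^{2n}$.

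Call $F$ *split* if no literal belongs to two of the sets $L_v$. A literal and its negation may still belong to different gates. Until Theorem 4.1 we assume that $F$ is split.

**Lemma 4.1.** *Let $z$ be a solution and $S\subseteq z$.*

1. *If $S\subseteq L_v$, then $flip(z,S)$ is a solution if and only if $w_v(S)\le s_v(z)$.*
2. *Suppose $flip(z,S)$ is not a solution, but $flip(z,S\setminus\{u\})$ is a solution for every $u\in S$. Then $S\subseteq L_v$ for some $v$.*

**Proof.** For (1), the flip lowers $s_v$ by $w_v(S)$. It lowers no other slack, since $F$ is split. For (2), let $v$ be violated by $flip(z,S)$. Making any one $u\in S$ true again raises $s_v$, so $u\in L_v$. $\square$

The learner keeps a partition of the $2n$ literals into *clusters*. The partition is *sound* if each cluster is a singleton or lies within one $L_v$. In a sound partition, a cluster that meets $L_v$ is contained in $L_v$.

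For a solution $z$ and a cluster $K$, let $R_K(z)$ be the set of literals flipped by the walk $(z,z\cap K)$. Each of these walks starts afresh from $z$. Define
$$core(z)=z\setminus\bigcup_K R_K(z).$$
This is a set of literals, and in general not an example.

**Lemma 4.2.** *For a sound partition, every solution $z$ and every gate $v$ satisfy $s_v(core(z))<W$.*

**Proof.** If $core(z)$ misses $L_v$, its slack is $-\theta_v$. Otherwise take $u\in core(z)\cap L_v$, and let $K$ be its cluster. The literal $u$ is blocked at the end of the walk for $K$. By Lemma 4.1,
$$s_v(core(z))\le s_v(z)-w_v(R_K(z))<w_v(\{u\})\le W. \qquad\square$$

The slack of a core can be negative, because different clusters of one gate may use up the same slack. The next lemma turns this into progress.

**Lemma 4.3.** *There is a procedure $Merge(z,\beta)$ which, given a sound partition, a solution $z$ and an example $\beta$, runs in time $n^{O(W)}$ with membership queries and leaves the partition sound. If some gate $v$ has $s_v(core(z))<0$ and $s_v(\beta)<0$, then the procedure merges at least two clusters.*

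**Proof.** The procedure performs two searches, and stops at its first merge.

*Search 1.* Let $z=z_0,\dots,z_t$ be the walk from $z$ toward $\beta$. Put $D_K(x)=flip(x,x\cap K)$. Look for a cluster $K$ and an index $j$ such that $D_K(z_{j-1})$ is a solution and $D_K(z_j)$ is not. If they exist, merge $K$ with the cluster of the literal $u$ made false at step $j$.

To see that this is sound, note that $K$ must lie in some $L_{v'}$, since $D_K(z_j)$ is not a solution. Lemma 4.1 gives
$$s_{v'}(z_{j-1}\setminus K)\ge0>s_{v'}(z_j\setminus K).$$
The only literal lost at step $j$ is $u$. Therefore $u\in L_{v'}\setminus K$.

*Search 2.* For every cluster $K$ and every set $T\subseteq z$ of at most $W$ literals, put $S=R_K(z)\cup T$. If $flip(z,S)$ is not a solution, delete elements of $S$ one at a time, for as long as some deletion preserves this property. If the final $S$ meets several clusters, merge them. This is sound by Lemma 4.1(2).

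Now suppose $v$ is as in the statement. Since $s_v(z_t)\ge0>s_v(\beta)$, some $u\in L_v$ is true in $z_t$ and false in $\beta$. The walk only moves toward $\beta$, so $u\in z\setminus\beta$. Thus $u$ is blocked at $z_t$. Let $K\subseteq L_v$ be its cluster. By Lemma 4.1(1), $D_K(z_t)$ is not a solution. If $D_K(z)$ is a solution, Search 1 succeeds.

Otherwise the walk $(z,z\cap K)$ stops with a blocked literal remaining. Hence
$$0\le s_v(z)-w_v(R_K(z))<W .$$
Let $R$ be the union of the sets $R_{K'}(z)$ over all clusters $K'\subseteq L_v$. The assumption $s_v(core(z))<0$ says that $w_v(R)>s_v(z)$.

Let $T$ consist of $W$ elements of $R\setminus R_K(z)$, or of all its elements if there are fewer. In either case $w_v(R_K(z)\cup T)>s_v(z)$. For this $K$ and $T$, Search 2 ends with a set $S\subseteq R$ of weight greater than $s_v(z)$.

If $S$ lay within one cluster $K'$, it would lie within $R_{K'}(z)$. That set has weight at most $s_v(z)$, because its walk ends at a solution. So $S$ meets several clusters. $\square$

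**Lemma 4.4.** *Split disjunctions of threshold gates of weight at most $W$ are learnable in time $n^{O(W)}$.*

**Proof.** For any example $x$, let $pcore(x)\subseteq x$ be defined like $core(x)$, but with predicted walks.

**Learn-ST ("split thresholds"):**

*Stage 0.* Make all clusters singletons, and set $Z=\emptyset$.

*Stage $r\ge1$.* Ask an equivalence query for
$$H(x)=0\iff pcore(x)\in cl_W(\{core(z)\mid z\in Z\}).$$
Stop if the answer is "yes". Otherwise let $\beta$ be the counterexample.

(a) If $\beta$ is a solution, audit the walks $(\beta,\beta\cap K)$ for all clusters $K$. If no correction is made, add $\beta$ to $Z$.

(b) If $\beta$ is not a solution, run $Merge(z,\beta)$ for the elements $z$ of $Z$ until a merge occurs. Then reset $Z$ to $\emptyset$.

**End of Learn-ST.**

In case (a), if there is no correction, then $core(\beta)=pcore(\beta)$ lies outside the current closure. This happens at most $(2n+1)^W$ times between resets.

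In case (b), let $v$ be violated by $\beta$. Then $s_v(pcore(\beta))\le s_v(\beta)<0$. So the degree $W$ polynomial
$$\prod_{j=0}^{W-1}(s_v-j)$$
does not vanish at $pcore(\beta)$. Since $H(\beta)=0$, it also fails to vanish at $core(z)$ for some $z\in Z$. By Lemma 4.2, $s_v(core(z))<0$. By Lemma 4.3, a merge occurs.

There are fewer than $2n$ merges and at most $2n(n+1)^{2W}$ corrections. Each stage takes time $n^{O(W)}$. $\square$

**Theorem 4.1.** *The class of read-twice disjunctions of threshold gates of weight at most $W$ is learnable with equivalence and membership queries in time $n^{O(W)}$.*

**Proof.** We no longer assume that $F$ is split. The learner keeps a set $M$ of literals, initially empty. Each literal put into $M$ has been seen blocked at some solution, and so belongs to some $L_v$.

Call a variable *two-sided* if both of its literals are in $M$. Fix every other variable to a value that makes no literal of $M$ false. Let $x^+$ be $x$ with these values imposed, and let $F^+$ be the resulting restriction of $F$. The two literals of a two-sided variable account for both of its occurrences. Therefore $F^+$ is split.

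The learner runs Learn-ST on $F^+$, answering its membership queries with queries to $F$. It keeps a separate predictor for $F$. If $G$ is the current hypothesis of Learn-ST, the learner asks an equivalence query for
$$H(x)=0\iff G(x^+)=0\text{ and the predicted walk from }x^+\text{ toward }x\text{ reaches }x .$$

Given a counterexample $\beta$, it asks for $F(\beta^+)$. If this differs from $G(\beta^+)$, it passes $\beta^+$ to Learn-ST as a counterexample. If both values are 0, it audits the walk from $\beta^+$ toward $\beta$.

Suppose that neither a counterexample for Learn-ST nor a correction results. We claim that $\beta$ is a solution, and that the learner knows a non-solution $\gamma$ which agrees on each variable with $\beta$ or with $\beta^+$.

* If $F(\beta^+)=G(\beta^+)=1$, then $H(\beta)=1$, so $\beta$ is a solution. Take $\gamma=\beta^+$.
* If both values are 0, the predicted walk equals the walk. It cannot reach $\beta$, since then $F(\beta)=H(\beta)=0$. So again $H(\beta)=1$ and $\beta$ is a solution. Obtain $\gamma$ by flipping one of the remaining blocked literals at the end of the walk.

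Now move from $\beta$ to $\gamma$ one variable at a time, asking membership queries. The first step that leaves the set of solutions exhibits a blocked literal. This literal is true in $\beta$ and false in $\beta^+$, so it is not in $M$. The learner adds it to $M$ and restarts Learn-ST on the new $F^+$.

There are at most $2n$ restarts. Lemma 4.4 bounds the work between restarts, and Lemma 3.1 bounds the number of corrections. $\square$

## 5 Gates That Remove the Read-Twice Restriction

Let $t,g\ge2$. Replace each variable $x_i$ by a set $X_i$ of $tg$ copies. Let $copy(x)$ assign the value $x_i$ to all of $X_i$. A *layout* partitions each $X_i$ into $t$ ordered blocks, each consisting of $g$ ordered variables.

**Lemma 5.1.** *Let $\mathcal C$ be a polynomial time learnable class of read-twice disjunctions, and let $\mathcal D$ be a class of disjunctions. Suppose that, for all $g\ge2$ in a fixed infinite arithmetic progression, the following holds. For every $F\in\mathcal D$ with at most $t$ gates and every layout $P$, there is $F_P\in\mathcal C$ such that*

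1. *every solution of $F_P$ is constant on every block, and*
2. *$F_P(copy(x))=F(x)$ for every $x$.*

*Then $\mathcal D$ is polynomial time learnable.*

**Proof.** First suppose that $t$ is known. Let the polynomial $p(N)$ bound the running time of a learner $A$ for $\mathcal C$ on $N$ variables. We may assume that $A$ ends with a successful equivalence query. Choose $g=O(\log nt)$ in the progression with $2^{g-1}>p(ntg)$.

Simulate $A$ for at most $p(ntg)$ steps, as follows.

* Answer a membership query of the form $copy(x)$ with $F(x)$.
* Answer every other membership query with 1.
* For a hypothesis $H$, ask an equivalence query for $H\circ copy$. Stop if the answer is "yes". Otherwise give $A$ the copy of the counterexample.

Suppose the simulation never receives "yes". Fix its transcript, and choose $P$ uniformly at random.

A query of the second kind is nonconstant on some $X_i$. To be a solution of $F_P$, its ones in $X_i$ must form a union of $j$ blocks, where $0<j<t$ and $j$ is determined by the query. This has probability
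$$\binom tj\Big/\binom{tg}{jg}\le\binom tj^{1-g}\le2^{1-g}.$$

By the choice of $g$, some layout makes all these queries non-solutions. For that layout, every answer in the transcript is correct for $F_P$. So $A$ has failed to learn $F_P$ within its time bound, a contradiction.

If $t$ is unknown, try $t=2,4,8,\dots$ in turn. $\square$

**Theorem 5.1.** *Let $\mathcal B$ be a basis. If no gate over $\mathcal B$ is a negated consensus gate, then read-twice disjunctions over $\mathcal B$ are polynomial time learnable. Otherwise they are polynomial time learnable if and only if arbitrary disjunctions over $\mathcal B$ are.*

**Proof.** The first assertion is Corollary A.1. For the second, suppose that negated consensus on $k\ge2$ literals is available. Take $g\ge k$ with $g\equiv1\pmod{k-1}$.

On each block $y_1,\dots,y_g$, place this gate on $y_1,\dots,y_k$, then on $y_k,\dots,y_{2k-1}$, and so on. These gates all vanish exactly when the block is constant. Each variable occurs in at most two of them, and $y_1$ occurs in only one.

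Now add the gates of $F$. In its $h$-th gate, replace $x_i$ by the first variable of the $h$-th block of $X_i$. The resulting disjunction $F_P$ is read-twice and satisfies both conditions of Lemma 5.1. The converse implication is trivial. $\square$

**Corollary 5.1.** *If read-twice disjunctions of monomials and two-input parities are polynomial time learnable, then so are DNF formulas.*

**Proof.** Two-input parity is negated consensus. Apply Theorem 5.1. $\square$

**Theorem 5.2.** *If read-twice disjunctions of threshold gates on $N$ variables with weight at most $N$ are polynomial time learnable, then so are DNF formulas.*

**Proof.** An initial equivalence query disposes of the constant 0. By repeating terms, we may then assume that the DNF formula $F$ has exactly $t$ terms. Let $c_h$ be the clause that negates its $h$-th term. Write $y^{ih}_1,\dots,y^{ih}_g$ for the $h$-th block of $X_i$.

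The disjunction $F_P$ has one gate for each of the inequalities
$$y^{ih}_1\le y^{ih}_2\le\dots\le y^{ih}_g .$$
For each $h$, it also has a gate for the inequality
$$n\sum_{i=1}^n\bigl(y^{ih}_1-y^{ih}_g\bigr)+\sigma_h\ge1 ,$$
where $\sigma_h$ is the sum of the literals of $c_h$ with $x_i$ replaced by $y^{ih}_1$. Each gate has value 0 exactly when its inequality holds. Every variable occurs in at most two gates, and the weights are at most $n+1\le ntg$.

At a solution, no term of the displayed sum is positive. If one were negative, the left side would be at most $-n+n=0$. So every block is constant, and the last inequality reduces to $c_h$. Both conditions of Lemma 5.1 follow. $\square$

## 6 Concluding Remarks

For disjunctions of symmetric gates, the read-twice restriction either suffices for learning or makes no difference, and negated consensus decides which. Counting functions with modulus $q$ fall in the second case, since $q$ bits sum to 0 modulo $q$ exactly when they agree. This is consistent with [HC], where disjunctions of counting functions with a prime modulus are learned with no bound on occurrences. Corollary 5.1 shows that extending that algorithm to handle monomials as well, even in the read-twice case, would require learning DNF formulas.

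Several questions are not settled here. Our hypotheses are circuits, and we do not know whether disjunctions of threshold gates would suffice. We do not know whether $O(n)$ equivalence queries are enough in Theorem A. Theorem 5.1 does not say which unrestricted classes of disjunctions are learnable. Finally, our results concern disjunctions of gates, and do not decide whether read-twice formulas of arbitrary depth over AND, OR and NOT are learnable.
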